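\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bA}{\boldsymbol{A}}
\newcommand{\bB}{\boldsymbol{B}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bI}{\boldsymbol{I}}
\newcommand{\bJ}{\boldsymbol{J}}
\newcommand{\bP}{\boldsymbol{P}}
\newcommand{\bQ}{\boldsymbol{Q}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\beeta}{\boldsymbol{\eta}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bTheta}{\boldsymbol{\Theta}}
\newcommand{\bvartheta}{\boldsymbol{\vartheta}}
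\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exemple}{Example}[section]
\numberwithin{equation}{section}

\title{What virtual returns cannot reveal: limits of Virtual Historical
Simulation for dynamic portfolios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Virtual Historical Simulation evaluates the conditional VaR of a portfolio
from the returns that its current composition would have earned in the past.
Its theory treats the composition as fixed. We determine how far the method
can fail when the composition depends on past returns and there is no
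estimation error. Suppose that the returns of $m$ assets are stationary and
conditionally symmetric, that the virtual returns of any $k$ portfolios are
jointly iid Gaussian, and that the composition depends on the last $q$ days.
If $k>q$ or $k=m$, the violation rate is the nominal level $\alpha$.
Otherwise its supremum, over such markets and fully invested strategies, is
exactly $\frac12\Pr(\chi^2_m>z_\alpha^2)$, where $z_\alpha$ is the normal
quantile. This is $35.6\%$ for eight assets and $\alpha=1\%$. We also show
that every stationary and ergodic multivariate GARCH model satisfying
smoothness and invertibility conditions has a perfectly predictable twin, in
which any $m-1$ series of virtual returns have exactly the same joint law as
in the model.
\end{abstract}

\section{Introduction}

Banks commonly compute the Value-at-Risk (VaR) of a portfolio by applying
today's positions to past market moves. Francq and Zako\"{\i}an (2020),
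hereafter FZ, gave this practice a statistical theory under the name Virtual
Historical Simulation (VHS). For a composition $\bx$ and a vector $\by_t$ of
$m$ returns, they fit a univariate volatility model to the \emph{virtual
returns} $\bx'\by_t$, and they prove the consistency and asymptotic normality
of the resulting estimators. Their assumptions concern the virtual returns
only, so no model is needed for the vector $\by_t$. This makes the method
attractive when $m$ is large.

The theory holds $\bx$ fixed, whereas the method is intended for compositions
$\ba_{t-1}$ that depend on past prices. It is therefore natural to ask for an
extension. If the univariate model is correct for \emph{every} $\bx$, does
the VaR obtained by setting $\bx=\ba_{t-1}$ have approximately the right
violation rate? If it does not, would it be enough to model the virtual
portfolios two at a time, or $k$ at a time?

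It is well known that aggregation loses information. Nijman and Sentana
(1996) showed that linear combinations of multivariate GARCH processes are in
general only weak GARCH. Santos, Nogales and Ruiz (2013) compared univariate
and multivariate VaR forecasts, and Caporin, Girolimetto and Lopetuso (2026)
combined the two kinds of variance forecast. For a fixed portfolio, this loss
leaves the violation rate of a correct univariate VaR unchanged. It is also
known that optimizing a portfolio on the estimation sample leads to
underestimating its risk (El Karoui, 2010). For fixed $m$ that effect
vanishes in large samples, while the effect studied here persists when the
laws of the virtual returns are known.

The closest earlier examples of which we are aware are the spurious Brownian
motions of Hardin (1985) and Cs\"org\H{o} (1986). Their one-dimensional
projections are Brownian motions, although the vector processes are not. The
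underlying fact is that a projection does not see the antisymmetric part of
an autocovariance matrix. A Gaussian example of this kind is detected by
pairs of projections. Other constructions, such as those of Flaminio (1993)
and F\"ollmer, Wu and Yor (2000), reproduce the laws of a process at a
bounded number of dates. We need to reproduce entire trajectories, for a
continuum of projections.

We obtain two main results. The first is the exact worst-case violation rate
of VHS in conditionally symmetric markets whose virtual portfolios, taken $k$
at a time, are iid Gaussian. It takes only two values. Either $k$ is large
enough for the rate to be exactly $\alpha$, or the rate can be as bad as if
the investor knew tomorrow's return vector up to its sign. For $k=1$, which
is the setting of FZ, one day of memory is enough for the second alternative.

The second result applies to multivariate GARCH models with a
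finite-dimensional state, under stationarity, ergodicity, local smoothness
and invertibility conditions. Write the conditional distribution of such a
model as a mixture, in any way. Then there is a stationary market in which
the mixing variable is a function of past returns, and in which any $m-1$
virtual portfolios have the same joint law as in the model. It follows that
the failure of VHS also occurs when each virtual portfolio is an exact
Gaussian GARCH(1,1).

Section~\ref{sec2} introduces the framework and an elementary example.
Section~\ref{sec3} states the main results and a bound for compositions that
are revised infrequently. Numerical values are given in Section~\ref{sec4},
and Section~\ref{sec5} concludes. The Appendix contains the proofs.

\section{Virtual returns and twin markets}\label{sec2}

\subsection{The VHS VaR of a dynamic portfolio}

A \emph{market} is a strictly stationary process $(\by_t)_{t\in\mathbb Z}$ in
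$\R^m$, with $m\ge2$. Let $\cF_t$ be the completed $\sigma$-field generated
by $\{\by_s,s\le t\}$. The market is \emph{conditionally symmetric} if
$\by_t$ and $-\by_t$ have the same law given $\cF_{t-1}$. A \emph{strategy
with memory} $q\in\{0,1,\dots,\infty\}$ is a measurable rule
$\ba_{t-1}=\ba(\by_{t-1},\dots,\by_{t-q})$ which is fully invested, that is,
$\be'\ba_{t-1}=1$ with $\be=(1,\dots,1)'$. As in FZ, the portfolio's return
is $r_t=\ba_{t-1}'\by_t$.

Fix $\alpha\in(0,1/2)$ and put $z_\alpha=\Phi^{-1}(1-\alpha)$, where $\Phi$
is the standard normal cdf. For fixed $\bx$, let $\mathrm{VaR}^*_{t-1}(\bx)$
be the VaR at level $\alpha$ of $\bx'\by_t$ given $\{\bx'\by_s,s<t\}$. When
the virtual returns follow a volatility model with iid innovations, this
coincides with the hybrid VaR that VHS estimates. The \emph{violation rate}
of a strategy is
\[
\Pr\{r_t<-\mathrm{VaR}^*_{t-1}(\ba_{t-1})\}.
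\]
Whenever we use this quantity, $\mathrm{VaR}^*_{t-1}(\bx)$ is given by an
explicit formula that is continuous in $\bx$, so the substitution is
unambiguous.

\subsection{Twin markets}

Two markets $(\by_t)$ and $(\tilde\by_t)$ are called \emph{$k$-twins} if
\[
(\bP\tilde\by_t)_{t\in\mathbb Z}\stackrel{d}{=}(\bP\by_t)_{t\in\mathbb Z}
\qquad\text{for every $k\times m$ matrix }\bP .
\]
Any assumption on the law of each series of virtual returns, in particular
Assumptions A1--A7 of FZ, holds for a market if and only if it holds for its
1-twins. By the Cram\'er--Wold theorem, twins have the same marginal law.
Their dynamics may differ, as the following example shows. It combines the
antisymmetry behind Hardin's example with random signs.

\begin{exemple}\label{ex}
Let $m$ be even and let $\bJ$ be an orthogonal matrix with $\bJ'=-\bJ$. Let
$(\beeta_t)$ be iid $\cN(0,\bI)$, and let $(s_t)$ be an independent iid
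sequence of symmetric signs. Put
\[
\bw_t=(\beeta_t+\bJ\beeta_{t-1})/\sqrt2,\qquad \by_t=s_t\bw_t .
\]
This market is 1-dependent and conditionally symmetric. Because
$\bx'\bJ\bx=0$, the Gaussian sequence $(\bx'\bw_t)$ is uncorrelated. Hence
$(\bx'\by_t)$ is iid $\cN(0,\|\bx\|^2)$ for every $\bx$, and
$\mathrm{VaR}^*_{t-1}(\bx)=z_\alpha\|\bx\|$.

Regressing $\bw_t$ on $\bw_{t-1}$ gives
$\by_t=\frac12s\bv+\frac{\sqrt3}{2}\beeta$, where $s=s_ts_{t-1}$,
$\bv=\bJ\by_{t-1}$ and $\beeta$ are independent, and the last two are
$\cN(0,\bI)$. Take the long-only composition proportional to the positive
part $\bv^+$ of $\bv$, with equal weights if $\bv^+=0$. Outside the latter
event, which has probability $2^{-m}$,
\[
r_t/\|\ba_{t-1}\|=\tfrac12 s\|\bv^+\|+\tfrac{\sqrt3}{2}Z,
\qquad Z\sim\cN(0,1).
\]
Since $\|\bv^+\|^2/m\to1/2$ in probability, the violation rate tends to $1/2$
as $m\to\infty$, for any $\alpha$.
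\end{exemple}

In this example the dependence would be found by examining pairs of assets.
We will see that such checks do not improve the worst case.

\section{Limits of the VHS approach}\label{sec3}

\subsection{The worst-case violation rate}

Let $\bGamma$ be a positive definite matrix and
$\|\bx\|_{\bGamma}=(\bx'\bGamma\bx)^{1/2}$. Denote by $\mathcal M_k$ the set
of conditionally symmetric $k$-twins of the iid $\cN(0,\bGamma)$ market. In
these markets the assumptions of FZ hold for every composition, with a
constant volatility model, and
$\mathrm{VaR}^*_{t-1}(\bx)=z_\alpha\|\bx\|_{\bGamma}$. Let $\cA$ be a
nonempty subset of $\{\bx:\be'\bx=1\}$, for instance the set of long-only
compositions. For $c>0$, define
\[
\mathcal V_{k,q}(c)=\sup\Pr\{r_t<-c\,\|\ba_{t-1}\|_{\bGamma}\},
\]
where the supremum is over the markets in $\mathcal M_k$ and the $\cA$-valued
strategies with memory $q$. The worst-case violation rate of VHS is
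$\mathcal V_{k,q}(z_\alpha)$.

\begin{theo}\label{th1}
Let $1\le k\le m$, $0\le q\le\infty$ and $c>0$.
\begin{itemize}
\item[(i)] If $k>q$ or $k=m$, then
$\Pr\{r_t<-c\,\|\ba_{t-1}\|_{\bGamma}\}=\Phi(-c)$ for every market in
$\mathcal M_k$ and every strategy with memory $q$.
\item[(ii)] If $k\le q$ and $k<m$, then, with $\by\sim\cN(0,\bGamma)$,
\begin{equation}\label{worst}
\mathcal V_{k,q}(c)=\frac12\Pr\left\{\sup_{\bx\in\cA}
\frac{|\bx'\by|}{\|\bx\|_{\bGamma}}>c\right\}.
\end{equation}
The supremum is the same if the market is required to be geometrically
strongly mixing and the strategy to take finitely many values. When all fully
invested compositions are allowed,
$\mathcal V_{k,q}(c)=\frac12\Pr(\chi^2_m>c^2)$.
\end{itemize}
\end{theo}

The substance of the theorem is the lower bound in (ii), which holds already
at $q=k$.

\begin{rem}\label{remmult}
In case (ii), with all fully invested compositions allowed, the smallest
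constant by which the VaR must be multiplied to guarantee the level $\alpha$
is
\[
\{\chi^2_m(1-2\alpha)\}^{1/2}/z_\alpha\sim\sqrt m/z_\alpha
\qquad(m\to\infty),
\]
where $\chi^2_m(p)$ is the $p$-quantile of $\chi^2_m$. This is a
simultaneous bound of the type of Scheff\'e (1953). Such bounds arise in
post-selection inference, where a contrast is chosen after the observation is
seen (Berk et al., 2013). Here the bound is needed although the composition
is chosen before the return is realized.
\end{rem}

\begin{rem}
For a strategy with finitely many values, a VaR estimator that is consistent
for each fixed $\bx$ is also consistent at $\ba_{t-1}$. Its violation rate
then converges to the one considered here. A longer estimation sample
therefore does not reduce \eqref{worst}.
\end{rem}

\subsection{Twins of multivariate GARCH models}

We now replace the iid benchmark by a model of the form
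\begin{equation}\label{model}
\bh_{t+1}=\Psi(\bh_t,\by_t),\qquad
\Pr(\by_t\in\cdot\mid\cF_{t-1})=F(\bh_t,\cdot),
\end{equation}
where the state $\bh_t$ belongs to an open set $\mathcal H\subset\R^d$, the
map $\Psi:\mathcal H\times\R^m\to\mathcal H$ is measurable, and $F$ is a
probability kernel. We make the following assumptions.
\begin{itemize}
\item[\textbf{B1:}] $(\bh_t,\by_t)$ is a strictly stationary and ergodic
solution of \eqref{model}.
\item[\textbf{B2:}] There is an open ball $O\subset\R^m$ such that $\Psi$ is
$C^\infty$ on $\mathcal H\times O$, and the restriction of $F(\bh,\cdot)$ to
$O$ has a density which is positive and jointly continuous on
$\mathcal H\times O$.
\item[\textbf{B3:}] For any strictly stationary sequence
$(\tilde\bh_t,\tilde\by_t)$ satisfying
$\tilde\bh_{t+1}=\Psi(\tilde\bh_t,\tilde\by_t)$, the state $\tilde\bh_t$ is
a.s.\ a measurable function of $\{\tilde\by_s,s<t\}$.
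\end{itemize}

An iid market whose density is positive and continuous on some ball satisfies
\textbf{B1--B3}, with a constant state. The next lemma covers two standard
specifications of the form $\by_t=\boldsymbol\Sigma_t\beeta_t$. In the BEKK
model, $\boldsymbol\Sigma_t=\bH_t^{1/2}$ and
\[
\bH_{t+1}=\bOmega+\bA\by_t\by_t'\bA'+\bB\bH_t\bB',
\]
with $\bOmega$ positive definite. In the cDCC model of Aielli (2013), which
FZ use in their simulations,
$\boldsymbol\Sigma_t=\mathrm{diag}(\sigma_{jt})
(\bQ_t^{*-1/2}\bQ_t\bQ_t^{*-1/2})^{1/2}$ and
\begin{align*}
(\sigma^2_{j,t+1})_j&=\boldsymbol\omega+\bA(y_{jt}^2)_j+\bB(\sigma_{jt}^2)_j,\\
\bQ_{t+1}&=(1-\alpha_0-\beta_0)\bS
+\alpha_0\bQ_t^{*1/2}\beeta_t^*\beeta_t^{*\prime}\bQ_t^{*1/2}+\beta_0\bQ_t .
\end{align*}
Here $\bQ_t^*$ is the diagonal part of $\bQ_t$,
$\eta^*_{jt}=y_{jt}/\sigma_{jt}$, and $\bS$ is a positive definite
correlation matrix. The entries of $\boldsymbol\omega$ are positive, those of
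$\bA$ and $\bB$ are nonnegative, $\alpha_0,\beta_0\ge0$ and
$\alpha_0+\beta_0<1$.

\begin{lem}\label{lemgarch}
Suppose that the iid innovations $\beeta_t$ have a positive and continuous
density, and that the spectral radius of $\bB$ is less than one. Then the
BEKK and cDCC models satisfy \textbf{B2} and \textbf{B3}.
\end{lem}

Our second main result is the following. The filtration of $(\tilde\by_t)$ is
denoted by $(\tilde\cF_t)$.

\begin{theo}\label{th2}
Let \textbf{B1--B3} hold, and let $K$ be any probability kernel from
$\mathcal H\times[0,1]$ to $\R^m$ such that
\begin{equation}\label{mixture}
\int_0^1K(\bh,u,\cdot)\,du=F(\bh,\cdot)\qquad\text{for all }\bh\in\mathcal H .
\end{equation}
There is a strictly stationary process $(\tilde\bh_t,U_t,\tilde\by_t)$, with
$\tilde\bh_{t+1}=\Psi(\tilde\bh_t,\tilde\by_t)$, such that:
\begin{itemize}
\item[(i)] $(\tilde\by_t)$ is an $(m-1)$-twin of $(\by_t)$;
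\item[(ii)] $\tilde\bh_t$ and $U_t$ are $\tilde\cF_{t-1}$-measurable and
independent of each other, $\tilde\bh_t$ is distributed as $\bh_t$, and $U_t$
is uniform on $[0,1]$;
\item[(iii)]
$\Pr(\tilde\by_t\in\cdot\mid\tilde\cF_{t-1})=K(\tilde\bh_t,U_t,\cdot)$.
\end{itemize}
If $K(\bh,u,\cdot)$ and $F(\bh,\cdot)$ are equivalent measures for all
$(\bh,u)$, the process is ergodic.
\end{theo}

The number $m-1$ is optimal, since $m$-twins have the same law. We give three
consequences, corresponding to three choices of $K$.

\begin{cor}\label{cor1}
Under \textbf{B1--B3}, the market $(\by_t)$ has an ergodic $(m-1)$-twin in
which $\tilde\by_t$ is a measurable function of $\{\tilde\by_s,s<t\}$.
\end{cor}

Requiring iid Gaussian innovations does not restore identification.

\begin{cor}\label{cor2}
Let $\pi$ be any probability on a compact set of positive definite
$m\times m$ matrices. There is an ergodic market
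$\by_t=\bH_t^{1/2}\beeta_t$, where $\beeta_t\sim\cN(0,\bI)$ is independent of
$\cF_{t-1}$ and $\bH_t$ is $\cF_{t-1}$-measurable with law $\pi$, such that
$(\bP\by_t)$ is iid for every $(m-1)\times m$ matrix $\bP$.
\end{cor}

The last consequence concerns the GARCH(1,1) specification of FZ (Lemma 3.1).

\begin{cor}\label{cor3}
Let $\bOmega$ be positive definite, $\alpha_0,\beta_0>0$ and
$\alpha_0+\beta_0<1$. There is an ergodic and conditionally symmetric market
such that, for every $\bx\neq0$,
\[
\bx'\by_t=\sigma_t(\bx)u_t(\bx),\qquad
\sigma_t^2(\bx)=\bx'\bOmega\bx+\alpha_0(\bx'\by_{t-1})^2
+\beta_0\sigma_{t-1}^2(\bx),
\]
with $\{u_t(\bx)\}$ iid $\cN(0,1)$, and such that some strategy with memory
$q=\infty$ satisfies
\[
\Pr\{r_t<-z_\alpha\sigma_t(\ba_{t-1})\}\ge\tfrac12\Pr(\chi_m^2>z_\alpha^2).
\]
\end{cor}

\begin{rem}
Consider an iid market whose law $F$ has a positive and continuous density on
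some ball. For $1\le k<m$, Theorem~\ref{th2} describes exactly what is
identified about the law of the predictive distribution. A random probability
measure is distributed as $\Pr(\tilde\by_t\in\cdot\mid\tilde\cF_{t-1})$ for
some $k$-twin if and only if its mean is $F$. The condition is necessary
because twins have the same marginal law. It is sufficient because a random
probability measure can be represented as a function of a uniform variable.
\end{rem}

\begin{rem}
These results concern identification without a multivariate model. The markets
constructed in the proofs of both theorems depend on their past in a very
irregular way, and we do not propose them as descriptions of actual prices.
Example~\ref{ex} shows that, for $k=1$, severe failure does not require
irregularity. There is no conflict with the theorem of FZ for fixed $\bx$.
Nor is there a conflict with the identification of a parametric model from
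pairs of assets, as in Pakel et al.\ (2021). For $m\ge3$, our results show
that such identification depends on the restrictions placed on the joint
dynamics.
\end{rem}

\subsection{Infrequent revision of the composition}

A guarantee can be recovered by restricting how often the composition
changes. Suppose that it is chosen at date $0$ and kept for $T$ days. Fix
$1\le k<m$ and let
\[
\mathcal W(m,T)=\sup\frac1T\sum_{t=1}^T\Pr\{\ba'\by_t<-z_\alpha\|\ba\|\}.
\]
The supremum is over all $k$-twins of the iid $\cN(0,\bI)$ market,
conditionally symmetric or not, and all $\cF_0$-measurable $\ba$ with
$\be'\ba=1$. There is no limit on short positions.

\begin{prop}\label{prop}
Let $Z\sim\cN(0,1)$ be independent of $\chi_{m-1}=(\chi^2_{m-1})^{1/2}$. Then
\[
\Pr\left\{\chi_{m-1}+\sqrt{T-1}\,Z>z_\alpha\sqrt T\right\}
\le\mathcal W(m,T)\le
\alpha+\sqrt{\frac mT}\left(6+\sqrt{\frac12\log\frac{3T}m}\right),
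\]
where the upper bound assumes $T\ge m$. Consequently, as $T\to\infty$,
$\mathcal W(m,T)\to\alpha$ if and only if $m/T\to0$.
\end{prop}

\section{Numerical illustrations}\label{sec4}

Table~\ref{tab} evaluates the formulas of Theorem~\ref{th1}(ii) and
Remark~\ref{remmult}. No simulation is involved. With two assets the nominal
rate can be more than tripled. With twenty, the worst case is close to $1/2$,
the largest rate compatible with conditional symmetry.

\begin{table}[ht]
\caption{\label{tab}Worst case for the 1\% VaR over fully invested
strategies, when $k\le q$ and $k<m$.}
\begin{center}
\begin{tabular}{lcccccc}
\hline\hline
Number of assets $m$ & 2 & 4 & 8 & 20 & 50 & 100\\
\hline
Violation rate (\%) & 3.3 & 12.4 & 35.6 & 50.0 & 50.0 & 50.0\\
Multiplier restoring the 1\% level & 1.20 & 1.47 & 1.83 & 2.54 & 3.66 & 4.92\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

For $m=49$, the size of the largest real portfolio in FZ, and a composition
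revised once a year ($T=250$), the lower bound of Proposition~\ref{prop} is
still about $2.9\%$ at $\alpha=1\%$.

\section{Conclusion}\label{sec5}

The results of FZ for a fixed composition cannot be turned into a coverage
guarantee for general dynamic portfolios, even if every series of virtual
returns is iid Gaussian or an exact Gaussian GARCH(1,1). In the Gaussian
benchmark, a strategy with $q$ days of memory requires the joint behaviour of
$\min(q+1,m)$ virtual portfolios, and any smaller number leaves the worst
case unchanged. A general guarantee must therefore use information about the
joint dynamics, restrict the strategy, or inflate the VaR. We have not
determined the worst case when the dependence on the past is subject to a
given smoothness bound.

\appendix
\section{Proofs}

For matrices of the same size, write
$\langle\bLambda,\bY\rangle=\sum_{j,t}\Lambda_{jt}y_{jt}$. Two random
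$m\times n$ matrices $\bY$ and $\tilde\bY$ satisfy
$\bP\bY\stackrel d=\bP\tilde\bY$ for all $k\times m$ matrices $\bP$ if and
only if their characteristic functions agree at all $\bLambda$ of rank at
most $k$. Indeed, these are the matrices of the form $\bP'\bTheta$.

\subsection{Proof of Theorem \ref{th1}}

We first construct a $k$-twin that is almost determined by its last $k$
values. The idea is to store the leading digits of each return in the remote
digits of a sum of past returns of $k$ \emph{other} assets. A small
correction then makes the twin property exact. The correction uses
determinantal differential operators, whose role in integral geometry goes
back to John (1938).

\begin{lem}\label{lemA}
Let $1\le k<m$ and $f(\by)=\prod_{j=1}^mf_j(y_j)$, where each density $f_j$
is positive and continuous on an open interval and zero elsewhere. For any
$\varepsilon>0$, the iid market with density $f$ has a geometrically strongly
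mixing $k$-twin $(\bw_t)$ such that, for some measurable map $\mathcal T$,
\[
\Pr\{\|\bw_t-\mathcal T(\bw_{t-1},\dots,\bw_{t-k})\|>\varepsilon\}<\varepsilon.
\]
\end{lem}

\begin{proof}
Choose $n>k$ and $\delta\in(0,1)$ with $(k+1)/n+4\delta<\varepsilon$. Let
$f^{\otimes n}$ be the density of an $m\times n$ matrix $\bY=(y_{jt})$ with
iid columns of density $f$. Call a smooth, compactly supported function of
$\bY$ \emph{invisible} if its Fourier transform vanishes at all matrices of
rank at most $k$. Invisible functions form a vector space that is stable
under complex conjugation. If $\Delta$ is a minor of order $k+1$ of the
matrix $(\partial/\partial y_{jt})$, then $\Delta\psi$ is invisible for every
$\psi\in C_c^\infty$, because the Fourier transform turns $\Delta$ into
multiplication by a multiple of the same minor of $\bLambda$.

\medskip\noindent\emph{Step 1: a predictable block.}
By approximating $f_j$ from below and normalizing, we find $C^\infty$
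densities $\phi_j$, positive in the interior of a compact interval $J_j$ and
zero elsewhere, such that $\phi(\bY)=\prod_{j,t}\phi_j(y_{jt})$ satisfies
\begin{equation}\label{margin}
\eta:=\min_{\mathcal B}\{f^{\otimes n}-(1-\delta)\phi\}>0,\qquad
\mathcal B=(J_1\times\dots\times J_m)^n .
\end{equation}
The cdf $\Phi_j$ of $\phi_j$ is a homeomorphism from $J_j$ onto $[0,1]$.
Choose $\gamma\in(0,\delta/(2m))$ such that
$|\Phi_j^{-1}(s)-\Phi_j^{-1}(s')|\le\varepsilon/m$ for all $j$ whenever
$|s-s'|\le\gamma$. Let $\kappa(\theta)=\sum_{|l|\le M}\kappa_le^{2\pi\ii l\theta}$
be a Fej\'er kernel on $\R/\mathbb Z$ that gives mass at least $1-\delta/m$
to $(-\gamma,\gamma)$. Thus $\kappa\ge0$ and $\kappa_0=1$.

For each $j$, choose distinct indices $\pi_j(1),\dots,\pi_j(k)$ in
$\{1,\dots,m\}\setminus\{j\}$. Let $N_1,\dots,N_m$ be positive integers, all
multiples of $N_1$, to be fixed in Step 2. For $k<t\le n$, put
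$\theta_{jt}=N_j\sum_{a=1}^ky_{\pi_j(a),t-a}$, and define
\[
p_0(\bY)=\phi(\bY)\prod_{t=k+1}^n\prod_{j=1}^m
\kappa\{\theta_{jt}-\Phi_j(y_{jt})\}.
\]
We have $\int\phi_j(v)\kappa\{\theta-\Phi_j(v)\}dv=1$ for every $\theta$.
Integrating the columns from the last to the first shows that $p_0$ is a
probability density, under which each $\theta_{jt}-\Phi_j(y_{jt})$ modulo $1$
has density $\kappa$.

\medskip\noindent\emph{Step 2: the correction.}
We show that, for suitable $N_1,\dots,N_m$, there is a real invisible
function $G$, supported in $\mathcal B$, such that
\begin{equation}\label{approx}
\|p_0-\phi-G\|_\infty<\eta .
\end{equation}
Expand $p_0-\phi$ as a finite sum over the nonzero arrays $l=(l_{jt})$ with
$|l_{jt}|\le M$. Set $l_{jt}=0$ for $t\le k$ and for $t>n$. The term indexed
by $l$ is
\[
\phi(\bY)\prod_{j,t}\kappa_{l_{jt}}e^{-2\pi\ii l_{jt}\Phi_j(y_{jt})}\;
\prod_{j=1}^me^{2\pi\ii N_j\langle\bLambda_j,\bY\rangle},
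\]
where $\bLambda_j$ has entry $l_{j,s+a}$ in position $(\pi_j(a),s)$, and its
other rows are zero.

Fix $l$. Let $j$ be the largest index for which the row $l_{j\cdot}$ is
nonzero, and let $t$ be the last date with $l_{jt}\ne0$. The term can be
written $b(\bY)e^{2\pi\ii N_j\langle\bLambda_j,\bY\rangle}$, where $b$
involves only $N_1,\dots,N_{j-1}$. The function $b$ is a product of functions
of single entries of $\bY$, which are bounded independently of
$N_1,\dots,N_m$. Its factor in $v=y_{jt}$ is
\[
\beta(v)=\kappa_{l_{jt}}\phi_j(v)e^{-2\pi\ii l_{jt}\Phi_j(v)}e^{2\pi\ii\omega v},
\qquad\omega\in N_1\mathbb Z .
\]
If $\omega=0$, which is always the case when $j=1$, the substitution
$s=\Phi_j(v)$ gives $\int\beta=0$. Otherwise $|\omega|\ge N_1$. By the
Riemann--Lebesgue lemma, $\int\beta\to0$ as $N_1\to\infty$, uniformly in
$N_2,\dots,N_m$. Replace $\beta$ by $\beta-\phi_j\int\beta$ in each term. For
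all large $N_1$, this changes the sum by less than $\eta/2$ in supremum norm.
After the replacement, $b=\partial\psi/\partial y_{jt}$, where $\psi$ is
smooth, is supported in $\mathcal B$ and involves only $N_1,\dots,N_{j-1}$.

Let $\Delta$ be the minor with rows $\pi_j(1),\dots,\pi_j(k),j$ and columns
$t-1,\dots,t-k,t$, in these orders. The corresponding submatrix of
$\bLambda_j$ has a zero last row. Its last column is also zero, by the choice
of $t$. The remaining $k\times k$ block has entries $l_{j,t+a-a'}$,
$1\le a,a'\le k$, so it is triangular with determinant $l_{jt}^k\ne0$.
Conjugation by $e^{2\pi\ii N_j\langle\bLambda_j,\bY\rangle}$ adds
$2\pi\ii N_j\bLambda_j$ to the matrix of derivatives. The resulting
determinant is a polynomial of degree $k$ in $N_j$, with leading coefficient
$(2\pi\ii l_{jt})^k\partial/\partial y_{jt}$. Therefore
\[
\frac{\Delta\{\psi\,e^{2\pi\ii N_j\langle\bLambda_j,\bY\rangle}\}}
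{(2\pi\ii N_jl_{jt})^k}
=b\,e^{2\pi\ii N_j\langle\bLambda_j,\bY\rangle}+O(1/N_j)
\]
uniformly in $\bY$, with a constant that does not depend on
$N_j,\dots,N_m$. The left-hand side is invisible and supported in
$\mathcal B$. Choosing $N_1,N_2,\dots,N_m$ successively large enough makes
the sum of these errors less than $\eta/2$. Summing over $l$ and taking the
real part gives \eqref{approx}.

\medskip\noindent\emph{Step 3: prediction in the corrected block.}
Let $p=f^{\otimes n}+(1-\delta)G$. By \eqref{margin} and \eqref{approx},
$p\ge(1-\delta)p_0\ge0$. Since $G$ is invisible, $p$ is a probability
density, and $\bP\bY$ has the same law under $p$ and $f^{\otimes n}$ for
every $k\times m$ matrix $\bP$. In particular each column has density $f$.

Fix $k<t\le n$. Under $p$, the event that $\theta_{jt}-\Phi_j(y_{jt})$ is
within $\gamma$ of an integer for all $j$ has probability at least
$(1-\delta)^2$. The event that $\Phi_j(y_{jt})\in(\gamma,1-\gamma)$ for all
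$j$ has probability at least $(1-\delta)(1-2m\gamma)\ge(1-\delta)^2$, by
\eqref{margin}. On their intersection, the fractional part
$\mathrm{fr}(\theta_{jt})$ is within $\gamma$ of $\Phi_j(y_{jt})$. Let
$\mathcal T$ have components $\Phi_j^{-1}\{\mathrm{fr}(\theta_{jt})\}$. This
is the same function of the $k$ preceding columns for every $t$. It predicts
column $t$ within $\varepsilon$ with probability at least $1-4\delta$.

\medskip\noindent\emph{Step 4: stationarity and mixing.}
Let $(c_t)$ be the stationary Markov chain on $\{1,\dots,n+1\}$ that moves
from $i$ to $i+1$ for $i<n$, from $n$ to $1$ or $n+1$ with equal
probabilities, and from $n+1$ to $1$. Let $(\bY_s)_{s\in\mathbb Z}$ be iid
$m\times(n+1)$ matrices with density $p\otimes f$, independent of $(c_t)$.
Define $\bw_t$ as column $c_t$ of $\bY_{t-c_t+1}$.

Given $(c_t)$, the sequence $(\bP\bw_t)$ is iid with the required law, so
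$(\bw_t)$ is a $k$-twin. The chain $(c_t)$ is finite, irreducible and
aperiodic, and $\bw_t$ is a fixed function of
$(c_t,\bY_t,\dots,\bY_{t-n})$. Hence $(\bw_t)$ is stationary and
geometrically strongly mixing. Finally,
$\Pr(k<c_t\le n)=(n-k)/(n+\frac12)\ge1-(k+1)/n$, so the prediction fails with
probability at most $(k+1)/n+4\delta<\varepsilon$.
\end{proof}

We now prove the theorem. If $k=m$, the market is iid. If $k>q$, every
$m\times(q+1)$ matrix has rank at most $k$, so $\by_{t-q},\dots,\by_t$ are
independent. In both cases $\by_t\sim\cN(0,\bGamma)$ is independent of
$\ba_{t-1}$, which gives (i).

For (ii), conditional symmetry gives
\[
\Pr\{r_t<-c\|\ba_{t-1}\|_{\bGamma}\}
=\tfrac12\Pr\{|\ba_{t-1}'\by_t|>c\|\ba_{t-1}\|_{\bGamma}\}.
\]
Since $\by_t\sim\cN(0,\bGamma)$, this is at most the right-hand side of
\eqref{worst}.

The proof of the reverse inequality uses only the fact that $0\notin\cA$.
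Replacing $\by_t$ by $\bGamma^{-1/2}\by_t$ and $\cA$ by $\bGamma^{1/2}\cA$,
we may thus assume that $\bGamma=\bI$. Apply Lemma~\ref{lemA} to the
$\cN(0,\bI)$ law conditioned to have a positive first coordinate. Put
$\by_t=s_t\bw_t$, where $(s_t)$ is an independent iid sequence of symmetric
signs. This market is geometrically strongly mixing and conditionally
symmetric. It belongs to $\mathcal M_k$, because the same operation turns the
iid half-space market into the iid $\cN(0,\bI)$ market. Moreover
$\bw_t=\mathrm{sign}(y_{1t})\by_t$, so
$\hat\bw_t=\mathcal T(\bw_{t-1},\dots,\bw_{t-k})$ is a function of the last
$k\le q$ returns.

Let $\cA_0\subset\cA$ be finite, and let $\ba_{t-1}$ maximize
$|\bx'\hat\bw_t|/\|\bx\|$ over $\cA_0$. When
$\|\bw_t-\hat\bw_t\|\le\varepsilon$, we have
$|\ba_{t-1}'\by_t|/\|\ba_{t-1}\|\ge
\max_{\cA_0}|\bx'\by_t|/\|\bx\|-2\varepsilon$. Thus
\[
\Pr\{r_t<-c\|\ba_{t-1}\|\}\ge
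\frac12\Pr\left\{\max_{\bx\in\cA_0}\frac{|\bx'\by_t|}{\|\bx\|}
>c+2\varepsilon\right\}-\frac\varepsilon2 .
\]
Let $\varepsilon\to0$, and then let $\cA_0$ increase to a countable dense
subset of $\cA$. This proves \eqref{worst}. When $\cA=\{\bx:\be'\bx=1\}$, the
real multiples of its elements are dense in $\R^m$, and the supremum in
\eqref{worst} equals $(\by'\bGamma^{-1}\by)^{1/2}$. \qed

\subsection{Proof of Lemma \ref{lemgarch}}

Take as state the positive definite matrix $\bH_t$ in the BEKK model. In the
cDCC model, take the variances $\sigma^2_{jt}$ and the positive definite
matrix $\bQ_t$. In both cases $\Psi$ is smooth, and $\boldsymbol\Sigma_t$ is
an invertible matrix depending continuously on the state. This gives
\textbf{B2}.

For \textbf{B3}, suppose that a stationary sequence satisfies
$\xi_{t+1}=M_t\xi_t+b_t$, where $(M_t,b_t)$ is $\cF_t$-measurable and
$M_t\cdots M_{t-n}\to0$ a.s.\ as $n\to\infty$. The variables $\xi_{t-n}$ are
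tight, so iterating the recursion expresses $\xi_{t+1}$ as a limit in
probability of $\cF_t$-measurable variables.

This argument applies to $\mathrm{vec}\,\bH_t$ with $M_t=\bB\otimes\bB$, and
to $(\sigma_{jt}^2)_j$ with $M_t=\bB$. It then applies to the $j$th diagonal
entry of $\bQ_t$, with $M_t=\alpha_0\eta_{jt}^{*2}+\beta_0$. Indeed,
positivity gives
$\xi_{t+1}\ge(1-\alpha_0-\beta_0)\sum_{n\ge0}M_t\cdots M_{t-n}$, so the
products tend to zero. Finally it applies to $\bQ_t$, with $M_t=\beta_0$.
\qed

\subsection{Proof of Theorem \ref{th2}}

We construct a function of a block of returns that is uniformly distributed
and independent of any $m-1$ virtual portfolios, jointly with the states
before and after the block. Its value will supply the variables $U_t$ until
the next such block occurs.

Let $L=m+d$, let $\lambda$ be the law of $\bh_t$, and let $O_1,O_2\subset O$
be disjoint open balls. For $\bY=(\by_1,\dots,\by_L)$, let $\Psi_L(\bh,\bY)$
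be the state reached from $\bh$ after these $L$ returns. By \textbf{B2},
$\Psi_L$ is smooth on $\mathcal H\times O^L$. We call \emph{test functions}
the functions
\[
\varphi(\bh,\bY)=\exp\ii\{\bv'\bh+\bvartheta'\Psi_L(\bh,\bY)
+\langle\bLambda,\bY\rangle\},
\]
where $\bv,\bvartheta\in\R^d$ and $\bLambda$ is a real $m\times L$ matrix of
rank less than $m$. The first lemma rests on a dimension count of the kind
used for underdetermined differential systems (see Gromov, 1986).

\begin{lem}\label{lemB}
There are a compact set $\mathcal H_0\subset\mathcal H$ with
$\lambda(\mathcal H_0)>0$, a closed ball
$\mathcal B\subset O_1\times O_2^{L-1}$ of positive radius, a real matrix
$\bTheta\ne0$, and an operator
$D=\sum_{|\gamma|\le r}c_\gamma(\bh,\bY)\partial_{\bY}^\gamma$, with real
coefficients smooth near $\cE=\mathcal H_0\times\mathcal B$, such that on
$\cE$
\[
\sigma:=\sum_{|\gamma|=r}c_\gamma\bTheta^\gamma\ne0
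\qquad\text{and}\qquad D\varphi=0\ \text{ for every test function }\varphi .
\]
\end{lem}

\begin{proof}
Consider the matrices $\bLambda$ whose first $m-1$ rows form an arbitrary
matrix $\boldsymbol M$ and whose last row is $\bw'\boldsymbol M$, with
$\bw\in\R^{m-1}$. They are dense in the set of matrices of rank less than
$m$. By induction on the multi-index $\gamma$,
\[
\partial_{\bY}^\gamma e^{\bvartheta'\Psi_L+\langle\bLambda,\bY\rangle}
=p_\gamma\,e^{\bvartheta'\Psi_L+\langle\bLambda,\bY\rangle},
\]
where $p_\gamma$ is a polynomial of degree at most $2|\gamma|$ in
$(\boldsymbol M,\bw,\bvartheta)$, whose coefficients are real and smooth in
$(\bh,\bY)$. The number of variables of these polynomials is
\[
(m-1)L+(m-1)+d=mL-1 .
\]
There are $\binom{R+mL}{mL}$ multi-indices with $|\gamma|\le R$, while the
corresponding $p_\gamma$ lie in a space of dimension $\binom{2R+mL-1}{mL-1}$.
Fix $R$ so large that the first number exceeds the second. Then the linear
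map $(c_\gamma)\mapsto\sum c_\gamma p_\gamma$ has a nonzero kernel at every
$(\bh,\bY)$.

Let $\mathcal Z=\mathrm{supp}(\lambda)\times O_1\times O_2^{L-1}$, the
support being taken in $\mathcal H$. Choose a point of $\mathcal Z$ at which
the rank of this map is maximal over $\mathcal Z$. The rank is constant on a
relative neighbourhood of that point. Cramer's rule then gives a
nonvanishing vector $(c_\gamma)$, smooth near the point, that lies in the
kernel on a nonempty relatively open set $\mathcal U\subset\mathcal Z$.

Let $r$ be the largest order $|\gamma|$ for which some $c_\gamma$ is not
identically zero on $\mathcal U$, and discard the terms of higher order.
There are a point of $\mathcal U$ and a matrix $\bTheta\neq0$ for which
$\sigma\ne0$. Take for $\cE$ a small enough compact product neighbourhood of
this point in $\mathcal U$. Then $\lambda(\mathcal H_0)>0$, because
$\mathcal H_0$ is a relative neighbourhood of a point of the support.

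On $\cE$, the polynomial identity $\sum c_\gamma p_\gamma=0$ remains true at
$(\ii\boldsymbol M,\bw,\ii\bvartheta)$. This gives $D\varphi=0$ for a dense
set of matrices $\bLambda$, and hence for all test functions by continuity.
\end{proof}

Put $X_t=(\bh_{t-L+1},\by_{t-L+1},\dots,\by_t)$. By \textbf{B2},
$\Pr(X_t\in\cE)>0$, and the law of $X_t$ given $X_t\in\cE$ has the form
\[
\mu(d\bh,d\bY)=w(\bh,\bY)\,d\bY\,\lambda(d\bh),
\]
where $w$ is positive and continuous on $\cE$.

The next lemma is a purification result. For finitely many linear
projections, results of this type are due to Gutmann et al.\ (1991). Here
there is a continuum of projections, together with the nonlinear map
$\Psi_L$. We add oscillations repeatedly, as in convex integration (see
De Lellis and Sz\'ekelyhidi, 2009).

\begin{lem}\label{lemC}
There is a measurable $g:\cE\to[0,1]$ such that, under $\mu$ and for every
$(m-1)\times m$ matrix $\bP$, the variable $g(\bh,\bY)$ is uniform and
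independent of $(\bh,\bP\bY,\Psi_L(\bh,\bY))$.
\end{lem}

\begin{proof}
Write $x=(\bh,\bY)$. Call a positive continuous function $\rho$ on
$\cE\times[0,1]$ \emph{admissible} if, for all $x$, $u$ and all test
functions $\varphi$,
\begin{equation}\label{adm}
\int_0^1\rho(x,u')\,du'=1,\qquad
\int\varphi\,\rho(\cdot,u)\,d\mu=\int\varphi\,d\mu .
\end{equation}
The constant $1$ is admissible. For an admissible $\rho$, let $g_\rho(x)$ and
$v_\rho(x)>0$ be the mean and the variance of the density $\rho(x,\cdot)$.
Put $S(\rho)=\|g_\rho\|^2$, where norms and scalar products of functions are
those of $L^2(\mu)$. Taking $\varphi=1$ shows that $u$ is uniform under
$\rho\,du\,d\mu$. Hence
\[
\int v_\rho\,d\mu=\tfrac13-S(\rho).
\]

\noindent\emph{Step 1: increasing $S$.}
Let $\chi(\bY)\in[0,1]$ be continuous, with compact support in the interior
of $\mathcal B$, and such that
$\frac18\int\chi^2v_\rho^2\,d\mu>\frac19\int v_\rho^2\,d\mu$. The function
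$b=\frac12\chi w\,(u-g_\rho)\rho$ is continuous and satisfies $\int b\,du=0$.
Convolution in $\bY$ gives uniform approximations $b_1$ of $b$ that are
smooth in $\bY$, vanish for $\bY$ outside a compact subset of the interior of
$\mathcal B$, and satisfy $\int b_1\,du=0$. Let
$D^*\psi=\sum_\gamma(-1)^{|\gamma|}\partial_{\bY}^\gamma(c_\gamma\psi)$ and
\[
\psi_N=\mathrm{Re}\,\frac{b_1e^{\ii N\langle\bTheta,\bY\rangle}}{(-\ii N)^r\sigma},
\qquad \rho^N=\rho+\frac{D^*\psi_N}{w}.
\]
The function $\rho^N$ satisfies the first identity in \eqref{adm} because
$\int\psi_N\,du=0$. It satisfies the second by integration by parts in $\bY$,
because $D\varphi=0$. For fixed $b_1$, we have
$D^*\psi_N=b_1\cos(N\langle\bTheta,\bY\rangle)+O(1/N)$ uniformly. Letting
$b_1$ tend to $b$ slowly enough as $N\to\infty$, we obtain, uniformly,
\[
\rho^N=\rho\left\{1+\tfrac12\chi\,(u-g_\rho)
\cos(N\langle\bTheta,\bY\rangle)\right\}+o(1).
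\]
The term in braces is at least $1/2$, and $\rho$ has a positive minimum. Thus
$\rho^N$ is admissible for large $N$, and
\[
g_{\rho^N}-g_\rho=\tfrac12\chi v_\rho\cos(N\langle\bTheta,\bY\rangle)+o(1).
\]
Apply the Riemann--Lebesgue lemma in $\bY$ and dominated convergence in
$\bh$. This difference tends to zero weakly in $L^2(\mu)$, and its squared
norm tends to $\frac18\int\chi^2v_\rho^2\,d\mu$. By the choice of $\chi$ and
Jensen's inequality, for large $N$,
\[
S(\rho^N)\ge S(\rho)+\tfrac19\{\tfrac13-S(\rho)\}^2 .
\]

\noindent\emph{Step 2: passing to the limit.}
Starting from $\rho_0=1$, Step 1 gives admissible functions $\rho_n$ such
that $g_n=g_{\rho_n}$ and $S_n=S(\rho_n)$ satisfy
\[
S_{n+1}\ge S_n+\tfrac19(\tfrac13-S_n)^2,\qquad
|\langle g_{n+1}-g_n,g_i\rangle|\le2^{-n}\quad\text{for }i\le n .
\]
Hence $S_n\uparrow1/3$. For $l>n$,
\[
\|g_l-g_n\|^2=S_l-S_n-2\langle g_l-g_n,g_n\rangle\le S_l-S_n+2^{2-n}.
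\]
So $g_n$ converges in $L^2(\mu)$ to a function $g$ with values in $[0,1]$,
and
\[
\iint(u-g)^2\rho_n\,du\,d\mu=\tfrac13-S_n+\|g_n-g\|^2\to0 .
\]
By \eqref{adm}, for every real $s$ and every test function $\varphi$,
\[
\int\varphi\,e^{\ii sg}\,d\mu
=\lim_{n\to\infty}\iint\varphi\,e^{\ii su}\rho_n\,du\,d\mu
=\int\varphi\,d\mu\int_0^1e^{\ii su}\,du .
\]
This factorization of characteristic functions proves the lemma.
\end{proof}

We now build the twin. As in finitary coding (Keane and Smorodinsky, 1979),
the time axis is cut at markers that can be recognized from the observations.

\medskip\noindent\emph{Step 1: cycles of the original model.}
Say that a \emph{marker} ends at $t$ if $X_t\in\cE$. Two markers cannot
overlap, since the first return of a marker lies in $O_1$ and the others lie
in $O_2$. By \textbf{B1}, markers occur infinitely often in both directions.

Let $\Pr^0$ be the probability conditional on $X_0\in\cE$, and let
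$\tau\ge L$ be the next date at which a marker ends. We use three standard
facts on induced transformations. The probability $\Pr^0$ is invariant and
ergodic under the shift by $\tau$. The mean $E^0\tau$ is finite. For any
bounded function $\xi$ of the trajectory,
\begin{equation}\label{kac}
E\xi=\frac1{E^0\tau}\,E^0\sum_{t=1}^{\tau}\xi\circ\mathsf S^t ,
\end{equation}
where $\mathsf S$ is the shift.

Call $C=(\bh_1;\by_1,\dots,\by_\tau)$ a \emph{cycle}. Given the past, its law
$Q(\bh_1,\cdot)$ is obtained by running \eqref{model} from $\bh_1$ until a
marker has been completed. Under $\Pr^0$, the states $\bh_1$ and
$\bh_{\tau+1}$ have the same law $\nu$, and $X_\tau$ has law $\mu$. Fix an
$(m-1)\times m$ matrix $\bP$ and put
\[
\pi(C)=(\bh_1,\tau,\bP\by_1,\dots,\bP\by_\tau,\bh_{\tau+1}).
\]
We claim that, under $\Pr^0$,
\begin{equation}\label{key}
g(X_\tau)\text{ is uniform and independent of }\pi(C).
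\end{equation}
Write $X_\tau=(\bh,\bY)$ and $W=(\tau,\bh_1,\by_1,\dots,\by_{\tau-L})$. Then
$\bh$ is a function of $W$. Since markers do not overlap,
$\{\tau=n\}=\{\tau>n-L\}\cap\{X_n\in\cE\}$ for $n\ge L$. Given $W$, the
matrix $\bY$ therefore has a density proportional to $w(\bh,\cdot)$ on
$\mathcal B$. Thus $W$ and $\bY$ are independent given $\bh$. It follows that
the law of $g(X_\tau)$ given $(W,\bP\bY,\Psi_L(\bh,\bY))$ equals its law
given $(\bh,\bP\bY,\Psi_L(\bh,\bY))$, which is uniform by Lemma~\ref{lemC}.
As $\pi(C)$ is a function of the first triple, \eqref{key} follows.

\medskip\noindent\emph{Step 2: cycles of the twin.}
Choose measurable maps $\zeta_1,\zeta_2,\dots$ on $[0,1]$ that are iid
uniform under Lebesgue measure, for instance by splitting binary digits.
Given a state $\bh^j$ and a number $V_j\in[0,1]$, generate a cycle
$\tilde C_j$ as follows. Start from $\bh^j$. At the $i$th step, draw the
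return from $K(\bh,\zeta_i(V_j),\cdot)$, where $\bh$ is the current state,
and update the state by $\Psi$. Stop when a marker has been completed. Let
$\bh^{j+1}$ be the final state, and let $V_{j+1}$ be the value of $g$ at this
marker.

If $(\bh^j,V_j)$ has law $\nu\otimes\mathrm{Leb}$, then \eqref{mixture} shows
that $\tilde C_j$ is distributed as $C$ under $\Pr^0$. In particular it is
a.s.\ finite. By \eqref{key}, $(\bh^{j+1},V_{j+1})$ again has law
$\nu\otimes\mathrm{Leb}$. The Markov chain $(V_j,\tilde C_j)$ thus has a
stationary version indexed by $j\in\mathbb Z$.

Concatenate its cycles so that $\tilde C_0$ starts at date $1$, and set
$U_t=\zeta_i(V_j)$ when $t$ is the $i$th date of cycle $j$. Denote the law of
the resulting sequence $(\tilde\bh_t,U_t,\tilde\by_t)$ by
$\widetilde{\Pr}{}^0$. Since markers do not overlap, the dates at which a
marker ends are exactly the ends of the cycles. The law
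$\widetilde{\Pr}{}^0$ is invariant under the shift by $\tau$. Formula
\eqref{kac}, with $\widetilde{\Pr}{}^0$ in place of $\Pr^0$, therefore
defines a strictly stationary law. This is the process of the theorem. Its
construction does not involve $\bP$.

\medskip\noindent\emph{Step 3: proof of (i).}
Let $\mathcal G_j=\sigma\{\bh^0,\pi(\tilde C_0),\dots,\pi(\tilde C_{j-1})\}$
for $j\ge0$. We show by induction that $V_j$ is independent of
$\mathcal G_j$. This holds for $j=0$. If it holds for $j$, then the law of
$\tilde C_j$ given $\mathcal G_j$ is $Q(\bh^j,\cdot)$, by \eqref{mixture}. So
$\tilde C_j$ and $\mathcal G_j$ are independent given $\bh^j$, which is a
component of $\pi(\tilde C_j)$. The law of $V_{j+1}$ given
$\mathcal G_{j+1}$ then equals its law given $\pi(\tilde C_j)$, which is
uniform by \eqref{key}. This completes the induction.

Consequently $\pi(\tilde C_0),\pi(\tilde C_1),\dots$ have the same successive
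conditional laws as the corresponding variables of the original model. By
stationarity, the two-sided sequences have the same law. The law of
$(\tau,(\bP\tilde\by_t)_{t\in\mathbb Z})$ under $\widetilde{\Pr}{}^0$ is
therefore that of $(\tau,(\bP\by_t)_{t\in\mathbb Z})$ under $\Pr^0$. Formula
\eqref{kac} gives (i).

\medskip\noindent\emph{Step 4: proof of (ii) and (iii).}
By \textbf{B3}, the states $\tilde\bh_s$, $s\le t$, are
$\tilde\cF_{t-1}$-measurable. So is the last date $s<t$ at which a marker
ends, and so is $U_t=\zeta_{t-s}\{g(\tilde X_s)\}$.

Under $\widetilde{\Pr}{}^0$, for $t\ge1$, the event $\{\tau\ge t\}$ and the
value of $\tilde\bh_t$ on this event are determined by the initial state and
the first $t-1$ steps of cycle $0$. They are independent of $\zeta_t(V_0)$.
Write the sum in \eqref{kac} as
$\sum_{t\ge1}\mathbf 1_{\{\tau\ge t\}}\xi\circ\mathsf S^t$. We find that,
under the stationary law, $U_t$ is uniform and independent of $\tilde\bh_t$.
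The law of $\tilde\bh_t$ is $\lambda$ because $\tilde C_0$ is distributed as
$C$. This proves (ii).

On $\{\tau\ge t\}$, the conditional law of $\tilde\by_t$ under
$\widetilde{\Pr}{}^0$, given $\{\tilde\bh_s,U_s,\tilde\by_{s-1};s\le t\}$, is
$K(\tilde\bh_t,U_t,\cdot)$ by construction. Using this identity in each term
of the same sum gives (iii).

\medskip\noindent\emph{Step 5: ergodicity.}
It suffices to show that the stationary Markov chain $(V_j,\tilde C_j)$ is
ergodic. The indicator $I$ of an invariant event is a.s.\ a function of
$(V_j,\tilde C_j)$, for each $j$. Conditioning its expression at index $j$ on
the chain up to index $j-1$ gives $I=J(\bh^j,V_j)$ a.s., for some function
$J$. Thus $J(\bh^0,V_0)=J(\bh^1,V_1)$ a.s., and the right-hand side is a
function of $\tilde C_0$.

Suppose that $K(\bh,u,\cdot)$ is equivalent to $F(\bh,\cdot)$ for all
$(\bh,u)$. Considering each event $\{\tau=n\}$ separately, we see that the
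law of $\tilde C_0$ given $(\bh^0,V_0)$ is equivalent to $Q(\bh^0,\cdot)$.
Hence $J(\bh,v)$ is a.e.\ equal to a function $J_0(\bh)$, and
$J_0(\bh^0)=J_0(\bh^1)$ a.s. The pair $(\bh^0,\bh^1)$ is distributed as
$(\bh_1,\bh_{\tau+1})$ under the ergodic law $\Pr^0$, so $J_0$ is a.e.\
constant. \qed

\subsection{Proofs of Corollaries \ref{cor1}--\ref{cor3}}

We first note that almost every ergodic component of a $k$-twin of an ergodic
market is again a $k$-twin. For fixed $\bP$, the law of $(\bP\tilde\by_t)$ is
ergodic, hence extreme among stationary laws, so almost every component gives
this same law. This holds simultaneously for all rational $\bP$, and then for
all $\bP$ by continuity.

For Corollary~\ref{cor1}, choose a measurable map $\gamma$ such that
$\gamma(\bh,U)\sim F(\bh,\cdot)$ when $U$ is uniform. Apply
Theorem~\ref{th2} with $K(\bh,u,\cdot)=\delta_{\gamma(\bh,u)}$. Then
$\tilde\by_t=\gamma(\tilde\bh_t,U_t)$ is a.s.\ a function of past returns.
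This remains true in almost every ergodic component.

For Corollary~\ref{cor2}, represent $\pi$ as the law of $\bH(U)$, and let
$K(u,\cdot)=\cN\{0,\bH(u)\}$. The mixture $F=\int K(u,\cdot)\,du$ has a
positive and continuous density. Apply Theorem~\ref{th2} to the iid market
with law $F$. The twin is ergodic, and by (iii) the vector
$\beeta_t=\bH(U_t)^{-1/2}\tilde\by_t$ is $\cN(0,\bI)$ and independent of the
past.

For Corollary~\ref{cor3}, start from the scalar BEKK model
\[
\by_t=\bH_t^{1/2}\beeta_t,\qquad
\bH_{t+1}=\bOmega+\alpha_0\by_t\by_t'+\beta_0\bH_t,
\]
with iid $\cN(0,\bI)$ innovations. When $\bOmega$ is positive definite and
$\alpha_0+\beta_0<1$, this model has a strictly stationary and ergodic
solution (Boussama, Fuchs and Stelzer, 2011). With Lemma~\ref{lemgarch}, this
gives \textbf{B1--B3}. Each $(\bx'\by_t)$ is the GARCH(1,1) process of the
statement, with $\sigma_t^2(\bx)=\bx'\bH_t\bx$. The same is therefore true of
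the virtual returns in any twin.

Let $\gamma(U)\sim\cN(0,\bI)$, and let $K(\bH,u,\cdot)$ give mass $1/2$ to
each of the points $\pm\bH^{1/2}\gamma(u)$. The twin of Theorem~\ref{th2} is
conditionally symmetric. It satisfies the same recursion, so
$\sigma_t^2(\bx)=\bx'\tilde\bH_t\bx$ for all $\bx$. Put
\[
\bv_t=\tilde\bH_t^{-1/2}\gamma(U_t),\qquad\ba_{t-1}=\bv_t/(\be'\bv_t).
\]
By (ii), this is a function of past returns and its denominator is a.s.\
nonzero. Given the past, $r_t/\sigma_t(\ba_{t-1})$ takes the values
$\pm\|\gamma(U_t)\|$ with equal probabilities. The violation rate is
therefore $\frac12\Pr(\chi_m^2>z_\alpha^2)$.

Invariant events belong to $\tilde\cF_{t-1}$ up to null sets, so almost every
ergodic component is conditionally symmetric. The violation rate is the
average of the rates in the components. A set of components of positive
measure thus has a rate at least as large. \qed

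\subsection{Proof of Proposition \ref{prop}}

\emph{Upper bound.} Put $\epsilon=\sqrt{m/T}\le1$ and
$\bY=(\by_1,\dots,\by_T)$. The unit sphere has a $1/2$-net with at most $5^m$
points, and $\|\bY\|_{\mathrm{op}}$ is at most twice the maximum of
$\|\bY'\bx\|$ over this net. Each $\bY'\bx$ is $\cN(0,\bI_T)$. Gaussian
concentration and the sub-Gaussian maximal inequality, which requires no
independence, give
\[
E\|\bY\|_{\mathrm{op}}\le2\left(\sqrt T+\sqrt{2m\log5}\right)\le5.6\sqrt T .
\]
Now take an $\epsilon^2$-net with at most $(3/\epsilon^2)^m$ points. If $\bx$
is a unit vector and $\bx_0$ is the nearest point of this net, then
\[
\mathbf 1_{\{\bx'\by_t<-z_\alpha\}}\le
\mathbf 1_{\{\bx_0'\by_t<-z_\alpha+\epsilon\}}
+|(\bx-\bx_0)'\by_t|/\epsilon .
\]
The average over $t$ of the last term is at most
$\epsilon\|\bY\|_{\mathrm{op}}/\sqrt T$. For each $\bx_0$, the indicators on
the right are iid with mean at most $\alpha+0.4\epsilon$. By Hoeffding's
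lemma and the maximal inequality,
\[
E\sup_{\|\bx\|=1}\frac1T\sum_{t=1}^T\mathbf 1_{\{\bx'\by_t<-z_\alpha\}}
\le\alpha+0.4\epsilon+\sqrt{\frac{m\log(3/\epsilon^2)}{2T}}+5.6\epsilon ,
\]
which is the upper bound.

\medskip\noindent\emph{Lower bound.} Take the twin of the iid $\cN(0,\bI)$
market given by Corollary~\ref{cor1}. All its returns are
$\cF_0$-measurable. The projection $\boldsymbol\Pi=\bI-\be\be'/m$ has rank
$m-1$, so $(\boldsymbol\Pi\by_t)$ is iid $\cN(0,\boldsymbol\Pi)$. Put
$\bv=\sum_{t=1}^T\boldsymbol\Pi\by_t$ and $\ba=\be/m-\ell\bv$, so that
$\be'\ba=1$. As $\ell\to\infty$,
\[
-\frac{\ba'\by_t}{\|\ba\|}\to
\frac{\|\bv\|}T+\frac{\bv'(\boldsymbol\Pi\by_t-\bv/T)}{\|\bv\|}\qquad\text{a.s.}
\]
The vector $\boldsymbol\Pi\by_t-\bv/T$ is independent of $\bv$, with law
$\cN\{0,(1-1/T)\boldsymbol\Pi\}$. The limit is thus distributed as
$(\chi_{m-1}+\sqrt{T-1}\,Z)/\sqrt T$, which gives the lower bound.

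Finally, $\mathcal W(m,T)\ge\alpha$, as a constant composition shows. If
$m/T\to0$, the upper bound tends to $\alpha$. If $T\to\infty$ and
$m/T\to c\in(0,\infty]$ along a subsequence, the lower bound tends to
$\Phi(\sqrt c-z_\alpha)>\alpha$. \qed

\section*{References}
\begin{description}
\item[Aielli, G.P.] (2013) Dynamic conditional correlation: on properties and
estimation. {\it Journal of Business \& Economic Statistics} 31, 282--299.
\item[Berk, R., Brown, L., Buja, A., Zhang, K. and L. Zhao] (2013) Valid
post-selection inference. {\it The Annals of Statistics} 41, 802--837.
\item[Boussama, F., Fuchs, F. and R. Stelzer] (2011) Stationarity and
geometric ergodicity of BEKK multivariate GARCH models. {\it Stochastic
Processes and their Applications} 121, 2331--2360.
\item[Caporin, M., Girolimetto, D. and E. Lopetuso] (2026) Multivariate GARCH
and portfolio variance prediction: a forecast reconciliation perspective.
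arXiv:2603.17463.
\item[Cs\"org\H{o}, S.] (1986) Spurious Brownian motions. {\it Proceedings of
the American Mathematical Society} 97, 712--713.
\item[De Lellis, C. and L. Sz\'ekelyhidi] (2009) The Euler equations as a
differential inclusion. {\it Annals of Mathematics} 170, 1417--1436.
\item[El Karoui, N.] (2010) High-dimensionality effects in the Markowitz
problem and other quadratic programs with linear constraints: risk
underestimation. {\it The Annals of Statistics} 38, 3487--3566.
\item[Flaminio, L.] (1993) Mixing $k$-fold independent processes of zero
entropy. {\it Proceedings of the American Mathematical Society} 118,
1263--1269.
\item[F\"ollmer, H., Wu, C.-T. and M. Yor] (2000) On weak Brownian motions of
arbitrary order. {\it Annales de l'Institut Henri Poincar\'e, Probabilit\'es
et Statistiques} 36, 447--487.
\item[Francq, C. and J.-M. Zako\"{\i}an] (2020) Virtual Historical Simulation
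for estimating the conditional VaR of large portfolios. {\it Journal of
Econometrics} 217, 356--380. Numbering refers to arXiv:1909.04661.
\item[Gromov, M.] (1986) {\it Partial Differential Relations.} Springer.
\item[Gutmann, S., Kemperman, J.H.B., Reeds, J.A. and L.A. Shepp] (1991)
Existence of probability measures with given marginals. {\it The Annals of
Probability} 19, 1781--1797.
\item[Hardin, C.D.] (1985) A spurious Brownian motion. {\it Proceedings of
the American Mathematical Society} 93, 350.
\item[John, F.] (1938) The ultrahyperbolic differential equation with four
independent variables. {\it Duke Mathematical Journal} 4, 300--322.
\item[Keane, M. and M. Smorodinsky] (1979) Bernoulli schemes of the same
entropy are finitarily isomorphic. {\it Annals of Mathematics} 109, 397--406.
\item[Nijman, T. and E. Sentana] (1996) Marginalization and contemporaneous
aggregation in multivariate GARCH processes. {\it Journal of Econometrics}
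71, 71--87.
\item[Pakel, C., Shephard, N., Sheppard, K. and R.F. Engle] (2021) Fitting
vast dimensional time-varying covariance models. {\it Journal of Business \&
Economic Statistics} 39, 652--668.
\item[Santos, A.A.P., Nogales, F.J. and E. Ruiz] (2013) Comparing univariate
and multivariate models to forecast portfolio Value-at-Risk. {\it Journal of
Financial Econometrics} 11, 400--441.
\item[Scheff\'e, H.] (1953) A method for judging all contrasts in the
analysis of variance. {\it Biometrika} 40, 87--104.
\end{description}

\end{document}
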